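\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\lo[1]{\underline{#1}}
\newcommand\vx{{\boldsymbol{x}}}
\newcommand\f{{\mathrm{f}}}

\begin{document}

\title{The Exact List of Time-Optimal Marker Patterns for Triple Integrator Under Full Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time-optimal trajectory of the triple integrator under full box constraints is known to consist of a core, preceded by $m$ and followed by $n$ tangent markers on the position bounds. That description does not restrict $(m,n)$. This paper determines exactly which marker patterns are needed for global optimality, for every box in which zero jerk, acceleration, and velocity lie strictly inside their bounds. One can always take $\min\{m,n\}\le1$, and $\min\{m,n\}=0$ if the jerk bounds are symmetric. A comparison of the two jerk bounds and a scalar recursion select the remaining patterns. Each selected pattern is the only pattern of some globally optimal trajectory, so the list cannot be shortened. Excluded patterns can be locally optimal. Consequences include the exact maximal number of markers for each box, a necessary and sufficient condition of optimality for stationary terminal states, and a finite algorithm that provably returns the global optimum.
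\end{abstract}

\section{Introduction}

Minimum-time motion with bounded jerk, acceleration, velocity, and position is a basic task in robotics and machining. When the boundary states are not stationary, the position bounds can force several reversals of the motion, and several locally optimal trajectories can compete. A planner therefore needs to know which sequences of arcs and boundary contacts can be globally optimal.

Pontryagin's maximum principle (PMP) \cite{pontryagin} leads to bang-bang and singular (BBS) controls. He et al.\ \cite{he} constructed the switching surfaces for a stationary terminal state. Voronina and Dmitruk \cite{voronina} gave a synthesis to the origin with one constrained state variable. Berscheid and Kr\"oger \cite{ruckig} treated arbitrary boundary states without position bounds. Wang et al.\ introduced tangent markers and the augmented switching law (ASL) \cite{wangtac}, excluded chattering at order three \cite{wangchat}, and derived a local necessary condition from variations of an ASL \cite{wangstate}. Karamzin et al.\ \cite{karamzin} noted that integrator chains can have arbitrarily many boundary contacts, and computed extremals with one active bound. The closest result is that of Wang, Hu, and Jin \cite[Theorem~2]{source}. It represents an optimal trajectory by a core with a sequence of alternating tangent markers on each side. It is a necessary condition, and both sequences may have any length.

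This paper replaces that two-sided family by a list that is complete and minimal for each box, asymmetric boxes included. Theorem~\ref{thm:main} shows that one side of the core carries at most one marker, and none under symmetric jerk bounds. It also states which patterns survive in a given box. Theorem~\ref{thm:sharp} realizes every surviving pattern by a globally optimal trajectory. The classification concerns the number, order, and location of the markers; it does not specify which constrained arcs have positive duration. The exclusions rest on shortcuts that remove two reversals of the motion. They cannot follow from local conditions, because in one fixed box every pair $m,n\ge1$ occurs for a local minimizer (Section~\ref{sec:examples}). Corollary~\ref{cor:number} gives the exact maximal number of markers, and Section~\ref{sec:algorithm} gives a globally optimal algorithm.

\section{Preliminaries}

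\subsection{Problem Formulation}

Let $\vx=(a,v,p)$ collect acceleration, velocity, and position. For $\vx_0\ne\vx_\f$, the problem is
\begin{subequations}\label{eq:problem}
\begin{align}
\min\quad&T,\\
\mathrm{s.t.}\quad&\dot a=u,\quad\dot v=a,\quad\dot p=v,\\
&-M\le u\le P,\quad-A_-\le a\le A_+,\\
&-V_-\le v\le V_+,\quad0\le p\le L,\\
&\vx(0)=\vx_0,\quad\vx(T)=\vx_\f.
\end{align}
\end{subequations}
The \emph{box} consists of the seven positive numbers $P$, $M$, $A_\pm$, $V_\pm$, $L$. Optimal always means globally optimal.

The levels $p=0$ and $p=L$ are the lower and upper \emph{walls}. A \emph{contact} is a time in $(0,T)$ at which $p$ is on a wall. There $v=0$, with $a\ge0$ on the lower wall and $a\le0$ on the upper wall. The value $|a|$ is the \emph{amplitude} of the contact.

Two symmetries preserve optimality. \emph{Reflection} replaces $p(t)$ by $L-p(t)$ and exchanges all upper and lower bounds. \emph{Reversal} replaces $p(t)$ by $L-p(T-t)$. It exchanges the walls and $A_\pm$, and keeps $P$, $M$, and $V_\pm$.

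\subsection{Theoretical Results in \cite{wangtac,wangchat,source}}

In the notation of \cite{wangtac}, the arcs $\bar0$, $\lo0$, $\bar1$, $\lo1$, $\bar2$, $\lo2$ are those with $u\equiv P$, $u\equiv-M$, $a\equiv A_+$, $a\equiv-A_-$, $v\equiv V_+$, $v\equiv-V_-$, respectively. A \emph{BBS trajectory} is a feasible concatenation of finitely many such arcs. Put
\begin{align*}
\beta^+&=\bar0\bar1\lo0,&\alpha^+&=\bar0\bar1\lo0\bar2\lo0\,\lo1\bar0,\\
\beta^-&=\lo0\,\lo1\bar0,&\alpha^-&=\lo0\,\lo1\bar0\lo2\bar0\bar1\lo0.
\end{align*}
A piece of trajectory \emph{follows} a word if it consists of the listed arcs in order, zero durations being permitted. Denote tangent markers on the upper and lower wall by $(\bar3,2)$ and $(\lo3,2)$. Theorem~2 of \cite{source} represents optimal trajectories by
\begin{equation}\label{eq:asl}
\cdots\beta^+(\lo3,2)\beta^-(\bar3,2)\,\alpha^+\,(\lo3,2)\beta^+(\bar3,2)\beta^-\cdots
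\end{equation}
or by its reflection. Proposition~\ref{prop:pattern} below proves the precise version needed here, including degenerate cases.

The next lemma is due to \cite{wangtac,wangchat} for symmetric boxes, and the uniqueness argument is that of \cite{wangtac}. A proof for all boxes is included. It uses the following variations. Suppose that $a<y$ on $(r,s)$ and $a(r)=a(s)=y$. Then $\varphi=(y-a)\mathbf1_{(r,s)}$ is a \emph{filling bump}: for small $\varepsilon>0$, the acceleration $a+\varepsilon\varphi$ respects the bounds on $a$ and $u$. Any nonzero, nonnegative Lipschitz function supported inside a $\lo1$-arc has this property too, and is also called a filling bump. \emph{Shaving bumps} $\psi\ge0$, for which $a-\varepsilon\psi$ respects these bounds, are defined by reflection.

\begin{lemma}\label{lem:basic}
If \eqref{eq:problem} is feasible, it has exactly one optimal trajectory, and this trajectory is BBS.
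\end{lemma}

\begin{proof}
Existence follows from the Arzel\`a--Ascoli theorem. Near a time at which no state constraint is active, a short piece is also optimal without state constraints, since no faster competitor can leave the box. By PMP, it is bang-bang. On the set where a state constraint is active, $u=0$ almost everywhere (a.e.). Thus every optimal control lies in $\{-M,0,P\}$ a.e. All convex combinations of optimal controls are optimal, so the optimal control is unique.

By compactness, it remains to find finitely many arcs on a small open one-sided neighborhood $U\subset(0,T)$ of an arbitrary time. If $v=V_+$ at two times of $U$, then $a=0$ at both. Optimality gives $v\equiv V_+$ between them. The same holds for $-V_-$. After shrinking $U$, either it lies in a single $\bar2$- or $\lo2$-arc, or no velocity bound is attained on it. In the latter case, assume by reflection that $U$ contains no upper contact.

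Suppose that
$a(s_1)>a(s_2)<a(s_3)>a(s_4)<a(s_5)$
for some $s_1<\dots<s_5$ in $U$. This gives filling, shaving, and filling bumps $\varphi_1,\psi,\varphi_2$ with successive disjoint supports, normalized to unit integral. Choose $\theta\in(0,1)$ so that $\theta\varphi_1-\psi+(1-\theta)\varphi_2$ has zero first moment. Its second primitive $\delta$ is nonnegative and compactly supported in $U$. Then $p+\varepsilon\delta$ is feasible for small $\varepsilon>0$, contradicting uniqueness.

Hence $a$ has finitely many monotone pieces on $U$. On each piece, an acceleration bound is attained on at most one interval. Moreover, $v$ is convex or concave there, and by optimality it does not vanish on an interval. So the piece has at most two contacts. Elsewhere on the piece, $u$ is extreme a.e.\ and has a fixed sign. The number of arcs is therefore finite.
\end{proof}

\begin{lemma}\label{lem:positive}
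Every contact of an optimal trajectory has positive amplitude.
\end{lemma}

\begin{proof}
Consider an upper contact with $a=0$. Feasibility forces a $\bar0$-arc before it and a $\lo0$-arc after it. Nearby, $v$ strictly decreases and
\[
a=-\sqrt{G(v)},\qquad G(v)=2\max\{Pv,-Mv\}.
\]
For $k\in(-M,P)$, replace $G$ by $G_\varepsilon=\max\{G,\varepsilon+2kv\}$. This changes $G$ only where $v=O(\varepsilon)$. The jerk $G_\varepsilon'/2$ stays in $[-M,P]$, and the time $\int G^{-1/2}\,\mathrm dv$ strictly decreases. The distances traveled upward and downward decrease by $\varepsilon^{3/2}r_+(k)$ and $\varepsilon^{3/2}r_-(k)$, where
\[
r_\pm(k)=\int_{\pm v>0}|v|\bigl(G^{-1/2}-G_1^{-1/2}\bigr)\,\mathrm dv.
\]
Both functions are continuous. As $k\uparrow P$, $r_-$ stays bounded, while $r_+\to\infty$ because its limiting integrand is of order $v^{-1/2}$. As $k\downarrow-M$, the roles are exchanged. Thus $r_+(k)=r_-(k)$ for some $k$. For small $\varepsilon$, the modified piece joins the same states, turns below the wall, and is faster, a contradiction.
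\end{proof}

\section{Time-Optimal Marker Patterns}

Section~\ref{sec:strokes} treats motion in one direction. Section~\ref{sec:full} uses it to exclude patterns, and Section~\ref{sec:sharp} shows that all remaining patterns occur. Section~\ref{sec:algorithm} turns the classification into an algorithm.

\subsection{Degenerate Case: Motion in One Direction}\label{sec:strokes}

An \emph{upward stroke} is a piece that respects the bounds on $u$, $a$, $v$, has $v\ge0$ and $v\not\equiv0$, and has $v=0$ at both ends. Its \emph{data} $(b,c,h,\ell)$ are the initial and final amplitudes $|a|$, the peak speed, and the length traveled. A stroke respects the walls whenever its ends do. Downward strokes are defined by reflection, and the formulas below apply to them with the bounds exchanged.

For $0<y<h$, let
\begin{align*}
g_b(y)&=\min\bigl\{\sqrt{b^2+2Py},\,A_+,\,\sqrt{2M(h-y)}\bigr\},\\
\hat g_c(y)&=\min\bigl\{\sqrt{c^2+2Py},\,A_-,\,\sqrt{2M(h-y)}\bigr\}.
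\end{align*}
With $\rho=1/g_b+1/\hat g_c$, define
\begin{align}
\Lambda(b,c,h)&=\int_0^hy\rho(y)\,\mathrm dy,\\
\Theta(b,c,h,\ell)&=\frac\ell h+\int_0^h\Bigl(1-\frac yh\Bigr)\rho(y)\,\mathrm dy.\label{eq:theta}
\end{align}
Suppose that
\begin{equation}\label{eq:data}
\begin{gathered}
b\le\min\{A_+,\sqrt{2Mh}\},\quad c\le\min\{A_-,\sqrt{2Mh}\},\\
h\le V_+,\qquad\ell\ge\Lambda(b,c,h).
\end{gathered}
\end{equation}
The \emph{standard stroke} with these data accelerates by $a=g_b(v)$, holds the speed $h$ for time $(\ell-\Lambda)/h$, and decelerates by $a=-\hat g_c(v)$. It follows $\beta^+$ before the hold and $\beta^-$ after it, and its duration is $\Theta$.

\begin{lemma}\label{lem:stroke}
The data of every upward stroke satisfy \eqref{eq:data}, and its duration is at least $\Theta(b,c,h,\ell)$. Within the ranges in \eqref{eq:data}, both $\Lambda$ and $\Theta$ strictly decrease in $b$ and in $c$.
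\end{lemma}

\begin{proof}
One has
\[
\tfrac{\mathrm d}{\mathrm dt}(a^2-2Pv)=2a(u-P),\quad
\tfrac{\mathrm d}{\mathrm dt}(a^2+2Mv)=2a(u+M).
\]
Consider a maximal interval on which $a>0$. The first quantity is nonincreasing and starts at a value at most $b^2$. The second is nondecreasing and ends at a value at most $2Mh$. Hence $a\le g_b(v)$. Likewise $a\ge-\hat g_c(v)$. This gives the bounds on $b$ and $c$. Substituting $y=v$ before and after the peak yields
\[
\int F(v)\,\mathrm dt\ge\int_0^hF(y)\rho(y)\,\mathrm dy
\]
for continuous $F\ge0$. The choices $F(y)=y$ and $F(y)=1-y/h$ give the bounds on length and duration. Finally, $g_b$ is nondecreasing in $b$, and strictly increasing in $b$ near $y=0$. The same holds for $\hat g_c$.
\end{proof}

Thus, at a fixed peak speed, raising an amplitude within \eqref{eq:data} saves time, and an extra length $\Delta\ell$ costs at most $\Delta\ell/h$.

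A \emph{braking stroke} is an upward stroke following $\beta^-$ or a downward stroke following $\beta^+$. An upward braking stroke is the standard stroke with $h=b^2/(2M)$ and no hold. Put
\[
K^\uparrow=\min\{A_+,\sqrt{2MV_+}\},\quad K^\downarrow=\min\{A_-,\sqrt{2PV_-}\}.
\]
The upward braking stroke exists exactly for $0<b\le K^\uparrow$ and $0\le c\le\min\{b,A_-\}$. Its length is
\[
D^\uparrow(b,c)=\Lambda\bigl(b,c,b^2/(2M)\bigr),
\]
and $D^\downarrow$ is defined by reflection. These functions are continuous and strictly decreasing in $c$. The substitution $y=hs$ shows that they strictly increase in $b$ and tend to $0$ as $b\to0$.

Every upward stroke with initial amplitude $b$ satisfies $v(t)\ge bt-Mt^2/2$. Hence
\begin{equation}\label{eq:cubic}
\ell\ge\frac{2b^3}{3M^2},\qquad D^\uparrow(b,b)=\frac{2b^3}{3M^2},
\end{equation}
where the equality describes a single $\lo0$-arc. For downward strokes, $P$ replaces $M$.

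A \emph{pumping stroke} is the reversal of a braking stroke of the reversed box. Any piece from a lower contact to an upper contact that follows $\beta^-$ or $\beta^+$ has $a\ge0$ first and $a\le0$ afterwards. It is therefore a braking or a pumping stroke, respectively.

A \emph{braking chain} is a succession of braking strokes of length $L$ that visits $N$ walls with amplitudes $c_1\ge\dots\ge c_N>0$. \emph{Pumping chains} are defined by reversal. An alternating sequence of walls \emph{carries} a chain if some chain visits exactly these walls in order. Sequences of length $0$ or $1$ carry both kinds. The next lemma decides this property by a scalar recursion.

\begin{lemma}\label{lem:chain}
Fix an alternating sequence of $N\ge2$ walls. Let $(D_i,K_i)$ be $(D^\uparrow,K^\uparrow)$ if the $i$th wall is the lower one, and $(D^\downarrow,K^\downarrow)$ otherwise. The sequence carries a braking chain if and only if
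\begin{equation}\label{eq:recursion}
e_N=0,\quad D_i(e_i,e_{i+1})=L,\quad e_{i+1}<e_i<K_i
\end{equation}
is solvable for $i=N-1,\dots,1$. In that case, every sufficiently small $c_N>0$ belongs to a chain with $c_{i+1}<c_i<K_i$ for all $i<N$.
\end{lemma}

\begin{proof}
Given a chain, assume inductively that $e_{i+1}<c_{i+1}$. Then $D_i(c_i,e_{i+1})>L$. By \eqref{eq:cubic}, also $D_i(e_{i+1},e_{i+1})<L$, where $D_i(0,0)=0$. Hence there is a root $e_i\in(e_{i+1},c_i)$. Conversely, the roots in \eqref{eq:recursion} depend continuously on the starting value. The strict inequalities persist when $0$ is replaced by a small $c_N>0$.
\end{proof}

\subsection{Triple Integrator with Full Box Constraints}\label{sec:full}

Consider a BBS trajectory. By feasibility, a $\bar1$-arc can only be entered from $\bar0$ and left by $\lo0$, and a $\bar2$-arc can only be adjacent to $\lo0$. The reflected rules also hold.

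A \emph{rising phase} is a maximal closed interval made of $\bar0$- and $\lo2$-arcs. A \emph{falling phase} is one made of $\lo0$- and $\bar2$-arcs. The two kinds alternate, separated by a switching instant or by a $\bar1$- or $\lo1$-arc. A phase is \emph{inner} if it contains a $\bar2$- or $\lo2$-arc, or if it contains neither $0$ nor $T$. Let $I_1,\dots,I_R$ be the inner phases. An inner phase without a $\bar2$- or $\lo2$-arc is called
\begin{itemize}
\item \emph{forward} if it is rising and contains an upper contact, or falling and contains a lower contact;
\item \emph{backward} if it is rising and contains a lower contact, or falling and contains an upper contact.
\end{itemize}
Reversal exchanges these two properties.

\begin{definition}\label{def:pattern}
A BBS trajectory has the \emph{pattern} $(m,n,\sigma)$ if $R=m+n+1$, the first $m$ inner phases are forward, and the last $n$ are backward. The sign $\sigma$ is $+$ if $I_{m+1}$ is falling and $-$ if it is rising. The $m+n$ contacts required by this definition are the \emph{markers}. The \emph{core} is the piece on $[t_0,t_1]$, where $t_0$ is the $m$th marker ($0$ if $m=0$) and $t_1$ is the next marker ($T$ if $n=0$). A trajectory with $R=0$ is assigned the patterns $(0,0,\pm)$.
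\end{definition}

The core follows $\alpha^\sigma$, and cutting at the markers gives \eqref{eq:asl} or its reflection. The walls of the markers alternate and are determined by $(m,n,\sigma)$. If $I_{m+1}$ is neither forward nor backward, the trajectory has no other pattern. This is the case in \eqref{eq:asl} when all unconstrained arcs have positive duration and there are no further contacts.

\begin{remark}
At most four contacts are not markers. Indeed, $v$ has at most four zeros on the core, counting the markers at its ends. It has at most one further zero on each end piece outside the core, and none inside the other pieces.
\end{remark}

\begin{proposition}\label{prop:pattern}
Every optimal trajectory has a pattern.
\end{proposition}

\begin{proof}
It suffices to exclude indices $j<k$ such that $I_j$ is not forward and $I_k$ is not backward. One then takes for $I_{m+1}$ the first phase that is not forward, or $I_R$ if there is none.

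\textit{Step 1: one variation for each phase.} Let $I_i$ be rising, without a $\lo2$-arc. Then $v<V_+$ on $I_i$, since $v=V_+$ would force $a=0$, and $v$ is strictly convex on $I_i$. Take a filling bump near the left end of $I_i$, subtract a shaving bump of equal integral near the right end, and integrate twice. After normalization, this gives a nondecreasing function $S_i$ going from $0$ to $1$. Adding a small positive multiple of $S_i$ to $p$ respects the bounds on $u$, $a$, $v$. As the supports of the bumps shrink, $S_i$ converges uniformly to the ramp that is affine on $I_i$.

If $I_i$ contains a $\lo2$-arc, delete instead a short portion around the midpoint of that arc. This raises all later positions by a constant. In this case $S_i$ denotes the unit jump at the midpoint. For falling phases, the reflected constructions add $-S_i$.

The bounds on $u$, $a$, $v$ are convex, and the velocity variations vanish near the deleted portions. Hence small positive combinations of these variations respect these bounds.

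\textit{Step 2: the position bounds.} Choose $j<k$ as above with $k-j$ minimal. Every phase strictly between them is both forward and backward, so it contains one contact with each wall. By reflection, let $I_j$ be rising. Put
\[
\delta=\sum_{i=j}^k(-1)^{i-j}\omega_iS_i,\qquad\omega_j=1.
\]
For $j<i<k$, choose $\omega_i>0$ successively so that the limiting $\delta$ vanishes midway between the two contacts in $I_i$. Choose $\omega_k>0$ so that $\delta=0$ after $I_k$. Between $I_j$ and $I_k$, the limit is positive from the end of each rising phase to the start of the next phase. It is negative at the corresponding places after falling phases.

In an intermediate falling phase, the lower contact comes first. In an intermediate rising phase, the upper contact comes first. A $\bar1$-arc has no upper contact, and a $\lo1$-arc has no lower contact. So, for narrow bumps, $\delta>0$ at all lower contacts and $\delta<0$ at all upper contacts between $I_j$ and $I_k$.

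Near $I_j$, one has $\delta\ge0$, and no upper contact lies in the support of $\delta$. Without a $\lo2$-arc, this holds because $I_j$ is not forward. With one, it holds because $v<0$ on that arc and $a>0$ on the rest of $I_j$ after it. The reversed argument applies near $I_k$.

Thus $\delta$ has compact support in $(0,T)$ and, near each contact, does not point out of $[0,L]$. For small $\varepsilon>0$, the variation $\varepsilon\delta$ gives a different feasible trajectory of no greater duration. This contradicts Lemma~\ref{lem:basic}.
\end{proof}

Call a pattern \emph{strong} if $\sigma=+$ and $M>P$, or if $\sigma=-$ and $P>M$. This says that $I_{m+1}$ uses the strictly larger jerk bound.

\begin{definition}\label{def:allowed}
A pattern $(m,n,\sigma)$ is \emph{allowed} in a box if at least one of the following holds.
\begin{enumerate}
\item[(i)] Its $m+n$ walls carry a braking chain, and either $n=0$, or $n=1$ and the pattern is strong.
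\item[(ii)] Its $m+n$ walls carry a pumping chain, and either $m=0$, or $m=1$ and the pattern is strong.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
For every box and all boundary states for which \eqref{eq:problem} is feasible, the optimal trajectory has an allowed pattern. In particular, it has a pattern with
\[
\min\{m,n\}\le1,\quad\text{and}\quad\min\{m,n\}=0\ \text{ if }P=M.
\]
\end{theorem}

\begin{proof}
If the trajectory has a pattern with $n=0$, its markers are joined by braking strokes and have positive amplitudes by Lemma~\ref{lem:positive}. Then (i) holds. Likewise, $m=0$ gives (ii).

Assume from now on that all its patterns have $m,n\ge1$. Fix one, with $\sigma=+$ by reflection. The core joins $(-b,0,L)$ to $(e,0,0)$, where $b,e>0$.

\textit{Step 1: the velocity is positive somewhere on the core.} Otherwise the core is a downward stroke. By Lemmas~\ref{lem:basic} and~\ref{lem:stroke}, it is standard. A standard downward stroke has $\lo0$-arcs only at its two ends, so $I_{m+1}$ contains $t_0$ or $t_1$. By reversal, assume that it contains $t_1$.

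The core then follows $\beta^+$ with a last arc of positive duration. Its peak speed is $b^2/(2P)$, and $e<\min\{b,A_+\}$. Also, $I_{m+1}$ is forward, so $(m+1,n-1,-)$ is a pattern as well. Hence $n\ge2$.

The piece from $t_1$ to the next marker is an upward pumping stroke. Denote its amplitudes by $(e,f)$, so that its peak speed is $f^2/(2M)$. It begins with the whole phase $I_{m+2}$, which gives $e<f$. By Lemma~\ref{lem:stroke}, the common amplitude $e$ can be raised slightly in both strokes. This saves time, a contradiction.

\textit{Step 2: the core has three strokes.} On the core, $a$ rises from $-b$, falls, and rises to $e$. By Step~1, its successive signs are $-,+,-,+$. So the core consists of a downward, an upward, and a downward stroke, with data
\[
(b,c,h_1,\ell_1),\quad(c,d,h_2,\ell_2),\quad(d,e,h_3,\ell_3)
\]
and durations $\tau_1,\tau_2,\tau_3$. The first is a braking stroke, and the third is a pumping stroke. Therefore
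\[
h_1=\frac{b^2}{2P},\quad h_3=\frac{e^2}{2P},\quad c\le b,\quad d\le e.
\]
By reversal, assume $b\ge e$; it will be shown that (i) holds. The position bounds give
\begin{equation}\label{eq:lengths}
0\le L-\ell_1=\ell_3-\ell_2.
\end{equation}
Since $h_1\ge h_3$, it follows that
\begin{equation}\label{eq:cost}
(L-\ell_1)/h_1<\ell_3/h_3\le\tau_3.
\end{equation}

\textit{Step 3: the walls carry a braking chain.} Suppose that $D^\downarrow(b,e)\le L$. Then the standard downward stroke with data $(b,e,h_1,L)$ exists and joins the ends of the core. By \eqref{eq:theta} and Lemma~\ref{lem:stroke}, its duration is at most
\[
\tau_1+\frac{L-\ell_1}{h_1}+\int_0^{h_1}\Bigl(1-\frac y{h_1}\Bigr)\Bigl(\frac1{\hat g_e}-\frac1{\hat g_c}\Bigr)\mathrm dy,
\]
where $\hat g$ is the function for downward strokes. If $e\ge c$, the integral is nonpositive. If $e<c$, it is at most
\[
\int_0^\infty\Bigl(\frac1{\sqrt{e^2+2My}}-\frac1{\sqrt{c^2+2My}}\Bigr)\mathrm dy=\frac{c-e}M.
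\]
On the second stroke, $a$ goes from $c$ to $-d$, so $\tau_2\ge c/M$. With \eqref{eq:cost}, the new duration is less than $\tau_1+\tau_2+\tau_3$, a contradiction. Therefore
\[
D^\downarrow(b,e)>L\ge\ell_1=D^\downarrow(b,c).
\]
This implies $c>e$, and $D^\downarrow(b,c_*)=L$ for some $c_*\in(e,c]$. Hence the braking chain through the first $m$ markers extends by one stroke to the lower wall.

\textit{Step 4: the pattern is strong.} Now $d\le e<c\le b\le A_-$, so the second stroke does not end on a $\lo1$-arc. It does not end in $I_{m+1}$ either. There $a^2+2Mv\equiv2Mh_2$, which would give $d^2=2Mh_2\ge c^2$. Thus the third stroke is a single $\bar0$-arc, and $d=e$. By \eqref{eq:cubic} and \eqref{eq:lengths},
\[
\frac{2c^3}{3M^2}\le\ell_2\le\ell_3=\frac{2e^3}{3P^2}.
\]
Since $c>e$, this forces $M>P$.

\textit{Step 5: $n=1$.} Suppose that $n\ge2$. The core is followed by an upward pumping stroke of duration $\tau_4$ and data $(e,f,h_4,L)$, where $e\le f$ and $h_4=f^2/(2M)$. The four strokes are replaced by two standard strokes.

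The first is downward, with data $(b,c,h_1,L)$. By \eqref{eq:cost}, its duration is less than $\tau_1+\tau_3$. The second is upward, and there are two cases.
\begin{itemize}
\item If $c\le f$, take the data $(c,f,h_4,L)$. This raises the initial amplitude of the fourth stroke within \eqref{eq:data}. The duration is at most $\tau_4$.
\item If $c>f$, take the data $(c,f,h_2,L)$. This raises the final amplitude of the second stroke within \eqref{eq:data} and extends its length. Since $h_2\ge c^2/(2M)>h_4$, the duration is at most $\tau_2+L/h_4\le\tau_2+\tau_4$.
\end{itemize}
In both cases, the replacement is feasible, joins the same states, and is faster. Hence $n=1$, and Steps~3 and~4 give (i).
\end{proof}

\subsection{Global Optimality and Minimality of the List}\label{sec:sharp}

The converse requires a comparison with all competitors. The next two lemmas adapt the sign-change arguments used for perfect splines, as in \cite{pinkus}, to constrained arcs and unequal durations. A feasible competitor is denoted by $\tilde\vx=(\tilde a,\tilde v,\tilde p)$. Vector inequalities are componentwise.

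\begin{lemma}\label{lem:order}
Let $\vx$ follow $\beta^+$ on $[r,s]$, where $r<s$. If $\vx(r)\ge\tilde\vx(r)$ and $p(s)\le\tilde p(s)$, then $\vx(s)\le\tilde\vx(s)$. For $\beta^-$, the same holds with these three inequalities reversed.
\end{lemma}

\begin{proof}
Let $\delta=p-\tilde p$. Then $\ddot\delta\ge0$ on the first two arcs, and $\ddot\delta$ is nonincreasing on the last. So $\dot\delta$ starts nonnegative and is first nondecreasing, then nonincreasing. If $\dot\delta(s)>0$, then $\dot\delta\ge0$ throughout and $\delta(s)>0$, which is false. If $\ddot\delta(s)>0$, then $\ddot\delta\ge0$ throughout and $\dot\delta(s)>0$, which was just excluded.
\end{proof}

The lemma can be iterated along the first $m$ markers. If $\tilde\vx(0)=\vx(0)$, then $\vx\ge\tilde\vx$ at each upper marker and $\vx\le\tilde\vx$ at each lower marker among them, as long as $\tilde\vx$ is defined.

\begin{lemma}\label{lem:window}
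Let $\vx$ have a pattern $(m,n,+)$ and duration $T$. Let $\tilde\vx$ join the same states in time $T-\Delta$, where $\Delta>0$. If $t_0\le t_1-\Delta$, then $\tilde v(t_1-\Delta)\le v(t_1)$, and no $s\in[t_0,t_1-\Delta]$ satisfies both $\tilde a(s)=0$ and $\tilde v(s)\ge0$.
\end{lemma}

\begin{proof}
Iterating Lemma~\ref{lem:order} from $\vx_0$ gives $\tilde\vx(t_0)\le\vx(t_0)$. Iterating it after reversal from $\vx_\f$ gives, with $t'=t_1-\Delta$,
\[
\tilde a(t')\ge a(t_1),\quad\tilde v(t')\le v(t_1),\quad\tilde p(t')\ge p(t_1).
\]
Suppose that $s$ exists. Insert into $\tilde v$ a constant portion of duration $\Delta$ at $s$. The result $w$ is defined on $[t_0,t_1]$ and respects the bounds on jerk, acceleration, and velocity. The function $z=v-w$ satisfies
\[
z(t_0)\ge0,\quad\dot z(t_0)\ge0,\quad z(t_1)\ge0,\quad\dot z(t_1)\le0.
\]
On the first two arcs of $\alpha^+$, $\dot z\ge0$. On the last two, $\dot z\le0$. Thus $z\ge0$ on these arcs, and also on the $\bar2$-arc. On the remaining intervals, $u=-M$, so $z$ is concave with nonnegative end values. Hence $w\le v$ throughout. On the other hand,
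\[
\int_{t_0}^{t_1}w\,\mathrm dt=\tilde p(t')-\tilde p(t_0)+\Delta\,\tilde v(s)\ge\int_{t_0}^{t_1}v\,\mathrm dt+\Delta\,\tilde v(s).
\]
Therefore $\tilde v(s)=0$ and $w=v$. Then $v$ vanishes on an interval, which is impossible for a BBS trajectory.
\end{proof}

\begin{theorem}\label{thm:rest}
Let $\vx_\f$ be stationary, i.e., have zero acceleration and velocity. A feasible trajectory is optimal if and only if it is BBS and has a pattern with $n=0$.
\end{theorem}

\begin{proof}
Suppose that an optimal trajectory has a pattern with $n\ge1$. By reflection, its last piece starts at a lower contact and follows $\beta^+$. There $a$ is concave, starts positive by Lemma~\ref{lem:positive}, and ends at $0$. Hence $v(T)>0$, a contradiction. So Proposition~\ref{prop:pattern} gives a pattern with $n=0$.

Conversely, let the pattern be $(m,0,+)$. A faster competitor can wait at $\vx_\f$, so one may assume $0<\Delta<T-t_0$. Then $s=T-\Delta$ contradicts Lemma~\ref{lem:window}.
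\end{proof}

\begin{theorem}\label{thm:sharp}
In every box, each allowed pattern is the only pattern of the optimal trajectory for some boundary states.
\end{theorem}

\begin{proof}
By the symmetries, it suffices to treat condition (i) with $\sigma=+$. The case $(m,n)=(0,1)$ is the reversal of the case $(1,0)$. For $(0,0,+)$, take a short standard upward stroke with zero amplitudes and no hold, away from the walls, and apply Theorem~\ref{thm:rest}.

Let $m\ge1$. By Lemma~\ref{lem:chain}, take a braking chain on the $m+n$ walls with strictly decreasing amplitudes and a small last amplitude. Its first amplitude is strictly below the acceleration bound. If the first wall is the upper one, precede the chain by short arcs $\lo0\bar0$, and otherwise by $\bar0\lo0$. These arcs are feasible and define $\vx_0$. Follow the chain up to its $m$th wall, where the state is $(-b,0,L)$ and the time is $t_0$.

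\textit{Case $n=0$.} Here $b$ is small. Append a downward braking stroke with amplitudes $(b,d)$ and an upward braking stroke with amplitudes $(d,0)$. Choose $d>0$ so small that
\[
D^\uparrow(d,0)<D^\downarrow(b,d)<L.
\]
The trajectory is feasible and has the pattern $(m,0,+)$, with no contact in $I_{m+1}$. It ends at a stationary state, so it is optimal by Theorem~\ref{thm:rest}.

\textit{Case $n=1$.} Here $M>P$, and the last amplitude $c_*$ of the chain is small, with $D^\downarrow(b,c_*)=L$. Define
\[
E(c,e)=D^\downarrow(b,c)-D^\uparrow(c,e)+\frac{2e^3}{3P^2}-L.
\]
Then $E(c_*,0)<0$, while \eqref{eq:cubic} gives
\[
E(c_*,c_*)=\tfrac23c_*^3\bigl(P^{-2}-M^{-2}\bigr)>0.
\]
Fix $c$ slightly larger than $c_*$. By continuity, $E(c,e)=0$ for some $e\in(0,c_*)$.

Append three strokes: the downward braking stroke with amplitudes $(b,c)$, the upward braking stroke with amplitudes $(c,e)$, and the single $\bar0$-arc with amplitudes $(e,e)$. The two turning heights are $L-D^\downarrow(b,c)>0$ and $2e^3/(3P^2)<L$. The three strokes end at $(e,0,0)$, at a time $t_1$. Finish with arcs $\bar0$ and $\lo0$ of a small duration $\eta$ each, which defines $\vx_\f$. The trajectory is feasible and has the pattern $(m,1,+)$, with no contact in $I_{m+1}$.

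Suppose that a competitor $\tilde\vx$ has duration $T-\Delta$ with $\Delta>0$. The state $\vx_\f$ is close to $(e,0,0)$ and lies on a short upward braking stroke with final amplitude $0$. Extend $\tilde\vx$ along this stroke, and then keep it at rest. The jerk bound gives
\begin{equation}\label{eq:late}
\tilde a(t)\le e+(P+M)\eta<c_*\quad\text{for }t\ge\max\{0,t_1-\Delta\},
\end{equation}
provided that $\eta<(c_*-e)/(P+M)$.

Now compare $\tilde\vx$ with the trajectory that starts at $\vx_0$ and follows the \emph{whole} braking chain. The latter reaches $(c_*,0,0)$ at a time $t_*>t_0$. Iterating Lemma~\ref{lem:order} yields $\tilde a(t_*)\ge c_*$ and $\tilde v(t_*)\ge0$. By \eqref{eq:late}, $t_*<t_1-\Delta$.

Lemma~\ref{lem:window} therefore applies and gives $\tilde v(t_1-\Delta)\le0$. Thus $\tilde v$ has a positive maximum inside $(t_*,t_1-\Delta)$, where $\tilde a=0$. This contradicts the last assertion of Lemma~\ref{lem:window}.
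\end{proof}

The number of markers of a trajectory does not depend on the choice of its pattern. Let $\nu$ be the supremum of this number over all optimal trajectories in a given box.

\begin{corollary}\label{cor:number}
Let $K=\min\{K^\uparrow,K^\downarrow\}$.
\begin{enumerate}
\item[(a)] $\nu$ is the supremum of the numbers of wall visits of braking and pumping chains. It is thus determined by \eqref{eq:recursion} for the box and its reversal. An optimal trajectory has at most $2\nu+7$ arcs.
\item[(b)] $\nu=\infty$ if and only if $P=M$ and $L\le2K^3/(3P^2)$.
\item[(c)] If $P=M$, $A_+=A_-$, and $V_+=V_-$, then $\nu=1$ if and only if
\[
L\ge\frac{4+3\sqrt2}{12}\,\frac{K^3}{P^2}\approx0.6869\,\frac{K^3}{P^2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The value of $\nu$ follows from Theorems~\ref{thm:main} and~\ref{thm:sharp}. With $N$ markers, there are at most $N+3$ phases and $N+2$ arcs of type $\bar1$ or $\lo1$. Each phase is a single arc, except that $I_{m+1}$ may have three.

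(b) The stated condition is invariant under reversal, so consider braking chains. Their amplitudes are monotone and bounded. If the chains are arbitrarily long, they contain two consecutive strokes whose three amplitudes are arbitrarily close. A limit point $c\le K$ satisfies $D^\uparrow(c,c)=D^\downarrow(c,c)=L$. By \eqref{eq:cubic}, $P=M$ and $L=2c^3/(3P^2)$.

Conversely, let $P=M$ and $c=(3LP^2/2)^{1/3}\le K$. For $0\le e<c$, one has $D_i(e,e)<L<D_i(c,e)$. So \eqref{eq:recursion} can be continued indefinitely, with all roots below $c$.

(c) Always $\nu\ge1$. By Lemma~\ref{lem:chain}, $\nu\ge2$ if and only if $D^\uparrow(K,0)>L$. On that stroke, $a$ falls from $K$ to $-K/\sqrt2$ and then rises to $0$. Integration gives $D^\uparrow(K,0)=(4+3\sqrt2)K^3/(12P^2)$.
\end{proof}

\begin{remark}
The condition in (b) says that the box contains a periodic motion from wall to wall with one unconstrained arc per stroke. This is the classical cubic Euler spline. In a symmetric box, a finite value $\nu\ge2$ occurs only for $2/3<LP^2/K^3<(4+3\sqrt2)/12$.
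\end{remark}

\subsection{Algorithm}\label{sec:algorithm}

Theorem~\ref{thm:main} leads to the following procedure.
\begin{enumerate}
\item From $\vx_0$, seek a feasible piece of positive duration that follows $\beta^+$ and ends on the lower wall with $v=0$ and $a>0$. Continue it by braking strokes of length $L$ with positive final amplitudes. Stop when no such stroke exists or a state would repeat. Do the same with $\beta^-$ and the upper wall. Give index $m$ to the $m$th wall state of each list, and index $0$ to $\vx_0$.
\item By reversal, build two lists from $\vx_\f$, indexed by $n$.
\item For each pair of states with $\min\{m,n\}\le1$, find the shortest feasible connection that follows $\alpha^+$ or $\alpha^-$. If $P=M$, use only pairs with $\min\{m,n\}=0$.
\item Return the shortest complete trajectory, or report infeasibility if there is none.
\end{enumerate}

\begin{proposition}\label{prop:algorithm}
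If its subproblems are solved exactly, the procedure terminates. It returns the optimal trajectory whenever \eqref{eq:problem} is feasible, and reports infeasibility otherwise.
\end{proposition}

\begin{proof}
The first entry of a list is unique. Indeed, let $\vx$ and $\tilde\vx$ be two pieces following $\beta^+$ as in Step~1, with durations $s\le s'$. Lemma~\ref{lem:order} gives $\tilde a(s)>0$ and $\tilde v(s)\ge0$. Since $\tilde a$ is concave and $\tilde a(s')>0$, the condition $\tilde v(s')=0$ forces $s=s'$. Applying Lemma~\ref{lem:order} in both directions shows that the end states agree. Later entries are unique because $D^\uparrow$ and $D^\downarrow$ strictly decrease in their second argument.

In an infinite list, the amplitudes $c_i$ would be nonincreasing, with a limit $c$. As in Corollary~\ref{cor:number}(b), $P=M$ and $L=2c^3/(3P^2)$. Then \eqref{eq:cubic} gives $c_i\le c$, so a state would repeat. Hence the lists are finite.

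Each minimum in Step~3 is attained by compactness if a connection exists, and every candidate is feasible. An optimal trajectory repeats no state. By Theorem~\ref{thm:main}, the ends of its core therefore form one of the examined pairs.
\end{proof}

Each subproblem is semialgebraic in at most seven durations. The number of pairs is linear in the lengths of the lists, whereas \eqref{eq:asl} alone leaves a quadratic number.

\section{Numerical Examples}\label{sec:examples}

\subsection{Setup}

Both examples are obtained by direct integration. The acceleration and velocity bounds are taken large enough to be inactive. The procedure of Section~\ref{sec:algorithm} has not been benchmarked.

\subsection{Numerical Results}

\textbf{Excluded patterns can be locally optimal.} Let $P=M=1$ and $L=1406/3$. The arcs $\bar0\lo0\bar0$ with durations $12$, $10$, $12$ lead from $(-7,0,L)$ to $(7,0,0)$. They have no contact in between, and $v=1/2$ at the midpoint. Since $7<(3L/2)^{1/3}$, the recursion in the proof of Corollary~\ref{cor:number}(b) supplies a preceding braking chain of any length. Reversal supplies a subsequent pumping chain of any length. Adding short end arcs gives a feasible trajectory whose only pattern is $(m,n,+)$, for any $m,n\ge1$.

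A faster competitor that is sufficiently close, uniformly in state and in duration, would have a positive local maximum of its velocity inside $[t_0,t_1-\Delta]$. Lemma~\ref{lem:window} excludes this. All these trajectories are therefore local minimizers. None is optimal: the standard downward stroke with data $(7,7,49/2,L)$ replaces the core and takes $1166/49\approx23.8$ instead of $34$.

The core itself is a normal extremal. For the Hamiltonian $\lambda_0+\lambda_1u+\lambda_2a+\lambda_3v$, take $\lambda_0=13$, $\lambda_1=-(t-12)(t-22)/2$, $\lambda_2=t-17$, and $\lambda_3=-1$. This remains true if the walls are moved outward. So the sufficiency of normal extremals asserted in \cite[Theorem~3]{karamzin} does not hold for general boundary states, and cannot replace Section~\ref{sec:sharp}.

\textbf{Markers on both sides under asymmetric jerk.} Let $P=1$, $M=2$, and $L=152744$. The arcs $\bar0\lo0\bar0$ with durations $111$, $28$, $11$ lead from $(-61,0,L)$ to $(5,0,0)$. This is the core in the proof of Theorem~\ref{thm:sharp}, with $b=61$, $c=\sqrt{58}$, and $e=5$. Indeed,
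\[
D^\downarrow(61,\sqrt{58})\approx152734.6<L<D^\downarrow(61,5)\approx152813.0,
\]
so $e<c_*<c$, and the short strokes used in that proof fit in the box. With sufficiently short end arcs, the trajectory is globally optimal, and its only pattern is $(1,1,+)$.

\section{Conclusion and Contribution}

This paper determined, for each box, the minimal list of marker patterns that represents all time-optimal trajectories of the triple integrator. The two-sided family of \cite[Theorem~2]{source} reduces to one-sided patterns when the jerk bounds are symmetric. Otherwise a single marker may remain on the other side, and only if the middle phase of the core uses the larger jerk bound. Every listed pattern is attained by a globally optimal trajectory. The classification also yields the exact maximal number of markers. For a stationary terminal state, a pattern with $n=0$ certifies global optimality. For general boundary states, an allowed pattern alone is not such a certificate, and the optimum is selected by the finite comparison of Section~\ref{sec:algorithm}.

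\end{document}
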